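# Speed Optimization with Inertia and Time Windows: A Sharp Threshold at Speed Ratio Nine

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle on a level road has to pass given points within time windows. Its speed stays in a positive range $[v_{\min},v_{\max}]$, its acceleration and braking have constant limits, and its terminal times and speeds are fixed. It pays a convex function of speed per unit time, as a vessel does, and it also pays for every gain in kinetic energy. The second term makes the problem nonconvex. We prove that if $v_{\max}\le 9v_{\min}$, the problem is equivalent to a convex program whose variables are Gaussian error functions of the passing speeds. For polynomial fuel functions, it can then be solved to accuracy $\varepsilon$, in both cost and windows, in time polynomial in the input size and $\log(1/\varepsilon)$. If the fuel function is strictly convex and the windows can be met with slack, there is exactly one local optimum. The constant nine is best possible. For every fixed rational ratio above nine, the same computational task is weakly NP-hard and there can be exponentially many local optima.

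**Keywords:** Speed optimization; time windows; eco-driving; hidden convexity; computational complexity.

## Introduction

The fuel used by a scheduled transport service depends strongly on how its running time is spread over the route. For a ship, the time and energy needed to change speed are negligible. For a bus they are not, because kinetic energy lost in braking has to be bought again. A bus that is early for a signal can slow down a little and roll through, or slow down a lot and take a run-up. Each choice may resist small improvements, and the choices at successive signals interact. This paper asks when a plan that cannot be improved locally is the best plan.

The problem without inertia is well understood. Fagerholt et al. (2010) formulate it for a vessel, Norstad et al. (2011) give a recursive algorithm, and Hvattum et al. (2013) prove the algorithm exact. Zhang et al. (2015) show that a local condition at each port determines a unique schedule, which is optimal for every convex fuel function. This schedule is a taut string (see Veinott 1971), and Schoot Uiterkamp et al. (2020) place it in a general theory of resource allocation. Zhang et al. close by asking how their results apply to other modes, and they name scheduled bus service as an example. That question is our starting point.

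With inertia, global results are known when time enters through the total duration of the trip. They include the uniqueness theory for trains (Khmelnitsky 2000, Albrecht et al. 2013), global optimality for road vehicles (Padilla et al. 2018), and exact convex relaxations (Lu et al. 2022, Heuts and Donkers 2024). Earliest passing times add a difficulty. If kinetic energy is treated as a function of position, travel time is convex in it, so a deadline is a convex constraint but an earliest time is not. Howlett et al. (2021) treat trains with prescribed intermediate times, and they point to the identification of active inequalities as the main obstacle in train separation. Haahr et al. (2017) handle passage points by dynamic programming. Work on traffic signals often replaces energy by squared acceleration (e.g., Meng and Cassandras 2019). To our knowledge, neither the complexity nor the global optimality of local optima has been determined for two-sided windows with kinetic energy losses.

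We settle both questions, in terms of the ratio $v_{\max}/v_{\min}$, for the vessel model with acceleration limits and a kinetic energy charge added. Theorems 1 to 3 concern ratios up to nine, such as 10 to 90 km/h, and hold for all vehicle masses and all constant acceleration limits. Theorem 4 shows that local optimality and polynomial-time solvability (unless P = NP) both break down for every larger rational ratio. Hardness is known for curvature-constrained paths among obstacles (Reif and Wang 1998). Here the feasible set is convex, and there is no choice of route or window.

The vehicle models cited above are richer than ours in other respects. We assume a level road, and we charge the cruising fuel rate during braking as well, so fuel-free coasting is not modelled.

The next section states the problem. We then study taut strings between parabolas, use them to establish the optimality properties, and work through an example. The hardness proof is in the Appendix.

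## Problem Description

We use the following notation.

| Symbol | Meaning |
|---|---|
| $0=X_0<\dots<X_n$ | Positions of the timing points |
| $[t_i^l,t_i^u]\subseteq[0,H]$ | Window for passing $X_i$, $0<i<n$ |
| $I=[v_{\min},v_{\max}]$ | Speed range, with $0<v_{\min}<v_{\max}$ |
| $v_0,v_H\in I$ | Speeds at the terminal times $0$ and $H$ |
| $a,b>0$ | Limits on acceleration and braking |
| $f$ | Cruising fuel rate, convex and Lipschitz on $I$ |
| $\psi(v)=\gamma v^2/2$ | Fuel equivalent of kinetic energy, $\gamma>0$ |

**Problem:** A *trajectory* is a function $x$ on $[0,H]$ with a Lipschitz derivative $v$ such that
$$x(0)=0,\quad x(H)=X_n,\quad v(0)=v_0,\quad v(H)=v_H,\quad v\in I,\quad -b\le v'\le a .$$
It is *feasible* if it meets all windows. We seek a feasible trajectory minimizing
$$C(x)=F(x)+J(x),\qquad F(x)=\int_0^H f(v)\,dt,\qquad J(x)=\int_0^H\psi'(v)\,(v')^+\,dt .$$

The term $F$ is the vessel's cost. The term $J$ is the positive kinetic energy term of road fuel models (Watson et al. 1983).

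A window says that $x(t_i^l)\le X_i\le x(t_i^u)$. We allow any finite set of such conditions. An *upper mark* $j$ requires $x(\tau_j)\le\xi_j$, and a *lower mark* $k$ requires $x(\tau_k)\ge\xi_k$. We always include an upper and a lower mark at each of $(0,0)$ and $(H,X_n)$. These four marks are *terminal* and the others are *inner*. A trajectory is *strictly feasible* if it satisfies all inner marks strictly. To *relax by $\eta$* means to raise the inner upper marks and lower the inner lower marks by $\eta$.

A *local optimum* is a feasible trajectory that is cheapest in some neighbourhood in the uniform norm. Speeds are uniformly Lipschitz, so uniform convergence of trajectories implies uniform convergence of speeds. The feasible set is compact and convex. Up to a constant, $J$ is half the total variation of $\psi(v)$, so it is lower semicontinuous. Every feasible instance therefore has an optimum.

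Let $\nu$ be the second derivative of $f$, viewed as a measure. Since $\int v\,dt$ is fixed,
$$F(x)=\text{const}+\int E_\theta(x)\,\nu(d\theta),\qquad E_\theta(x)=\int_0^H(v-\theta)^+dt. \tag{1}$$

**Proposition 1:** *Let $g$ be continuous on an interval. Suppose that near each interior point, $g$ lies above a convex function that equals $g$ at that point. Then $g$ is convex.*

*Proof.* Otherwise $g$ minus some chord has a positive maximum between the ends of the chord. At the first maximizer, the convex minorant minus the chord has a local maximum, so it is locally constant. This gives an earlier maximizer. □

## Properties of Taut Solutions

A *corridor* is a pair of continuous functions $L\le U$ on $[0,H]$ such that $U-at^2/2$ is concave, $L+bt^2/2$ is convex, and both have the terminal values and slopes required of a trajectory. A continuous path $x$ in the corridor is *taut* if it is locally concave where $x<U$ and locally convex where $x>L$.

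A *valley* of a speed profile $v$ is a maximal interval $[\alpha,\beta]\subset(0,H)$ of constancy, possibly a single point, near which $v$ takes no smaller value. A *peak* is defined symmetrically. The constant value is called the *level*.

The first lemma adapts standard facts about taut strings. Its regularity statement is a one-dimensional form of the insertion lemma of Ilmanen (1993).

**Lemma 1:** *(a) Every corridor has a unique taut path $x$. It meets all requirements of a trajectory except possibly $v\in I$. Moving the walls by at most $\delta$ moves it by at most $\delta$.*

*(b) If a trajectory $y$ lies in the corridor, then $x$ is a trajectory, $J(x)\le J(y)$ and $F(x)\le F(y)$. The last inequality is strict if $f$ is strictly convex and $y\ne x$.*

*Proof.* (a) The minimizer of $\int x'^2$ between the walls is taut, by one-sided variations. The function $x-at^2/2$ is locally concave where $x<U$, and elsewhere $U-at^2/2$ touches it from above. It is therefore concave by Proposition 1. Likewise $x+bt^2/2$ is convex. Hence $x'$ is Lipschitz with $-b\le x''\le a$, and the walls force the terminal conditions.

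Let $\tilde x$ be taut for walls within $\delta$ of $L,U$. If $\max(x-\tilde x)>\delta$, then at the first maximizer $x$ is off its lower wall and $\tilde x$ is off its upper wall. So $x-\tilde x$ is locally convex there, which is impossible. Symmetry gives the bound, and $\delta=0$ gives uniqueness.

(b) Consider a valley $[\alpha,\beta]$ of $v=x'$. The path is not concave on any interval just after $\beta$, so it touches $U$ at times decreasing to $\beta$. Similarly it touches $L$ at times increasing to $\alpha$. Thus $y-x$ is nonnegative at some times just before $\alpha$ and nonpositive at some times just after $\beta$. By the mean value theorem and continuity, $y'$ is at most the valley's level somewhere in $[\alpha,\beta]$. The symmetric statement holds for peaks. In particular, the range of $v$ lies in that of $y'$.

Fix a bound on the number of sample times, and choose times that maximize the variation sum of $\psi(v)$. After redundant times are deleted, the interior ones lie in alternating valleys and peaks. Replacing them by the times just found for $y'$ gives at least as large a sum for $\psi(y')$. Hence $J(x)\le J(y)$.

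If $(\alpha,\beta)$ is a component of $\{v>\theta\}\cap(0,H)$, then $x(\alpha)=U(\alpha)$ and $x(\beta)=L(\beta)$. So $\int_\alpha^\beta(v-\theta)\le\int_\alpha^\beta(y'-\theta)$. Summing gives $E_\theta(x)\le E_\theta(y)$, and (1) applies. A strictly convex functional has only one minimizer among the trajectories in the corridor. □

We now assign a proposed passing speed $s_i$ to every mark, with the values $v_0$ and $v_H$ at the terminal marks. For upper marks $j$ and lower marks $k$, put
$$U_j(t)=\xi_j+s_j(t-\tau_j)+\tfrac a2(t-\tau_j)^2,\qquad L_k(t)=\xi_k+s_k(t-\tau_k)-\tfrac b2(t-\tau_k)^2 .$$
The tangents of slope $\theta$ to these parabolas have intercepts
$$p_j(\theta)=\xi_j-\theta\tau_j-\frac{(s_j-\theta)^2}{2a},\qquad q_k(\theta)=\xi_k-\theta\tau_k+\frac{(s_k-\theta)^2}{2b}.$$
Define
$$G_{kj}(\theta)=q_k(\theta)-p_j(\theta)=\theta(\tau_j-\tau_k)-(\xi_j-\xi_k)+\frac{(s_k-\theta)^2}{2b}+\frac{(s_j-\theta)^2}{2a}. \tag{2}$$
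The derivative $G_{kj}'(\theta)$ is the time of tangency on $U_j$ minus the time of tangency on $L_k$.

Let $S$ be the set of vectors $s$ with entries in $I$ that satisfy
$$-b(\tau_{i'}-\tau_i)\le s_{i'}-s_i\le a(\tau_{i'}-\tau_i)\quad\text{whenever }\tau_i\le\tau_{i'}, \tag{3}$$
$$\min_{\theta\in I}G_{kj}(\theta)\le0\quad\text{for all }k,j. \tag{4}$$
By (4), a line separates each $L_k$ from each $U_j$. Hence $L=\max_kL_k$ and $U=\min_jU_j$ form a corridor. We denote its taut path by $x_s$ and put $A(s)=F(x_s)$.

**Lemma 2:** *For $s\in S$, the path $x_s$ is a feasible trajectory and depends continuously on $s$. It meets each parabola in an interval or not at all, and it is linear between these intervals. At a valley $[\alpha,\beta]$ of level $\theta$, it touches some $L_k$ at $\alpha$ and some $U_j$ at $\beta$, and*
$$G_{kj}(\theta)=0,\qquad G_{kj}'(\theta)=\beta-\alpha. \tag{5}$$
*At a peak, the order of the contacts and the sign of the derivative are reversed.*

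*Proof.* The functions $U_j-x_s$ and $x_s-L_k$ are convex and nonnegative, so their zero sets are intervals or empty. The contacts at a valley were found in Lemma 1, and they give (5). A valley level is thus the larger root of some $G_{kj}$, so it is at least $v_{\min}$ by (4). Similarly, peak levels are at most $v_{\max}$. The marks are satisfied because $U_j(\tau_j)=\xi_j$ and $L_k(\tau_k)=\xi_k$. Continuity follows from Lemma 1(a). □

Next we bound the kinetic cost from below. Let $G^{\rm slow}_{kj}$ be (2) with each $(s_i-\theta)^2$ replaced by $((s_i-\theta)^+)^2$. Let $G^{\rm fast}_{kj}$ use $((\theta-s_i)^+)^2$ instead.

- A lower mark $k$ and an upper mark $j$ with $\tau_k<\tau_j$ form a *slow pair*. Its level is $\max\{\theta\in I:G^{\rm slow}_{kj}(\theta)\le0\}$.
- If $\tau_j<\tau_k$, they form a *fast pair*. Its level is $\min\{\theta\in I:G^{\rm fast}_{kj}(\theta)\le0\}$.

These levels exist on $S$ by (4). A *chain* is a sequence of alternately slow and fast pairs, each ending no later than the next begins. For a chain with levels $\theta_1,\dots,\theta_m$, put $\theta_0=v_0$ and $\theta_{m+1}=v_H$. Its *value* is
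$$\sum\big(\psi(\theta_{i+1})-\psi(\theta_i)\big), \tag{6}$$
summed over those $i$ for which pair $i$ is slow or pair $i+1$ is fast. Each fast level enters once with a plus sign, and each slow level enters once with a minus sign. The empty chain has value $(\psi(v_H)-\psi(v_0))^+$. Let $B(s)$ be the largest value of a chain.

**Lemma 3:** *Let $x$ be feasible and put $s_i=v(\tau_i)$. Then $s\in S$, the trajectory $x$ lies in the corridor of $s$, $A(s)\le F(x)$ and $B(s)\le J(x)$.*

*Proof.* The acceleration limits give (3) and $L_k\le x\le U_j$. If $\tau_k\le\tau_j$ and $\theta$ is the least speed on $[\tau_k,\tau_j]$, they also give
$$\xi_j-\xi_k\ge\int_{\tau_k}^{\tau_j}v\,dt\ge\theta(\tau_j-\tau_k)+\frac{(s_k-\theta)^2}{2b}+\frac{(s_j-\theta)^2}{2a}.$$
So (4) holds, and the level of a slow pair is at least the least speed between its marks. For $\tau_j\le\tau_k$, use the greatest speed in the same way. A chain's value is therefore at most a sum of increments of $\psi(v)$ over nonoverlapping intervals, which is at most $J(x)$. Lemma 1(b) gives the bound on $A$. □

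## Properties of Optimal Solutions

The main step is a change of variables. Let $\bar v$ be the midpoint of $I$, and define
$$\lambda=\frac8{v_{\max}-v_{\min}},\qquad \varphi(s)=\int_{\bar v}^s e^{-\lambda^2(u-\bar v)^2/8}\,du,\qquad c(s)=-\frac{\varphi''(s)}{\varphi'(s)}=\frac{\lambda^2}4(s-\bar v).$$
Then $|c|\le\lambda$ on $I$, with strict inequality in the interior. We call $z_i=\varphi(s_i)$ the *Gaussian coordinates* of $s$.

**Lemma 4:** *For $\theta,s_k,s_j\in I$, each inequality below defines a convex set in the coordinates $(\chi(\theta),z_k,z_j)$:*

1. *$G_{kj}(\theta)\le0$, with $\chi=\varphi$;*
2. *$G^{\rm slow}_{kj}(\theta)\le0$, with $\chi(\theta)=e^{\lambda\theta}$;*
3. *$G^{\rm fast}_{kj}(\theta)\le0$, with $\chi(\theta)=-e^{-\lambda\theta}$.*

*Moreover, for fixed $\theta$ in the interior of $I$, the function $(s-\theta)^2$ is strictly convex in $\varphi(s)$.*

*Proof.* Take a segment in these coordinates. If $\theta$ varies along it, use $\theta$ as the parameter. Otherwise use an affine parameter. In both cases $\ddot\theta=0$.

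Let $s$ be $s_k$ or $s_j$, and put $\mu=\chi''(\theta)/\chi'(\theta)$. In the first case $\varphi(s)$ is affine in $\chi(\theta)$, and in the second it is affine in the parameter. Differentiating twice gives, in both cases,
$$\ddot s=c(s)\dot s^2+\mu\dot\theta\dot s .$$
Put $r=s-\theta$, so that $c(s)=c(\theta)+\lambda^2r/4$. The second derivative of $r^2/2$ is
$$(\dot s-\dot\theta)^2+r\ddot s=\Big(\dot\theta+\big(\tfrac{\mu r}2-1\big)\dot s\Big)^2+\dot s^2\Big(r\,(c(\theta)+\mu)+\frac{(\lambda^2-\mu^2)r^2}4\Big). \tag{7}$$
In case 1 we have $\mu=-c(\theta)$, so (7) is nonnegative for all $r$. In case 2 we have $\mu=\lambda$, so it is nonnegative for $r\ge0$. In case 3 we have $\mu=-\lambda$, so it is nonnegative for $r\le0$.

By Proposition 1, each square or truncated square in the relevant function is convex in the parameter. The remaining terms are affine in it. The inequality therefore holds on the segment whenever it holds at both ends.

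For the last claim, take $\dot\theta=0$ and $\mu=-c(\theta)$. Since $|\mu|<\lambda$, expression (7) is positive when $\dot s\ne0$. □

**Lemma 5:** *Suppose $v_{\max}\le9v_{\min}$. In Gaussian coordinates, $S$ is a convex set and $E_\theta(x_s)$, $A(s)$ and $B(s)$ are convex functions.*

*Proof.* Condition (4) is convex by Lemma 4 and projection. Each inequality in (3) has the form $z_{i'}\le\varphi(\varphi^{-1}(z_i)+d)$ with $d\ge0$. The right side is concave, because its derivative $\varphi'(s_i+d)/\varphi'(s_i)$ is nonincreasing. So $S$ is convex.

Fix $s^*\in S$ and $\theta$ in the interior of $I$. (For other $\theta$, the function $E_\theta$ is constant.) For $x_{s^*}$, consider the components $[\alpha,\beta]$ of $\{v\ge\theta\}$ that have positive length. They are finitely many and disjoint. If $\alpha>0$, the path touches some $U_j$ at $\alpha$ with slope $\theta$. If $\beta<H$, it touches some $L_k$ at $\beta$ with slope $\theta$.

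For $s$ near $s^*$, the tangency times of slope $\theta$ on these parabolas stay in $(0,H)$ and keep their order. Integrating $x_s'-\theta$ between them gives
$$E_\theta(x_s)\ge\sum_{\text{components}}\big(q_k(\theta)-p_j(\theta)\big), \tag{8}$$
with equality at $s^*$. Here $p_j$ is replaced by $0$ if $\alpha=0$, and $q_k$ by $X_n-\theta H$ if $\beta=H$. The right side is convex by Lemma 4. Proposition 1 shows that $E_\theta(x_s)$ is convex on every segment, and (1) gives the same for $A$.

If $\theta(s)$ is the level of a slow pair, then $e^{\lambda\theta(s)}$ is concave by Lemma 4. As a function of $e^{\lambda\theta}$, the quantity $\psi(\theta)$ is increasing, and it is concave when $\psi''\le\lambda\psi'$ on $I$. This condition reads $\lambda v_{\min}\ge1$, that is,
$$v_{\max}\le9v_{\min}.$$
Hence $-\psi(\theta(s))$ is convex. For a fast pair, $-e^{-\lambda\theta(s)}$ is convex, and $\psi(\theta)$ is an increasing convex function of it. Every chain value is therefore convex, and so is their maximum $B$. □

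So far $A+B$ is only a lower bound on cost. The next proof shows that it is exact to first order at a local optimum.

**Theorem 1:** *Suppose $v_{\max}\le9v_{\min}$, $f$ is strictly convex, and a strictly feasible trajectory exists. Then every local optimum $x^*$ satisfies $C(x^*)=\min_S(A+B)$ and is globally optimal.*

*Proof.* By Lemma 3, it suffices to show that $A(\hat s)+B(\hat s)\ge C(x^*)$ for every $\hat s\in S$. Deleting the marks that $x^*$ does not touch preserves local optimality and can only decrease $A$ and $B$. So assume that $x^*$ passes through every mark, and let $s^*$ be its vector of passing speeds.

*Step 1: $x^*$ is taut.* Intersect the corridor of $s^*$ with the tube between $x^*-\delta$ and $x^*+\delta$. The result is a corridor, and its taut path is feasible. For small $\delta$, Lemma 1(b) and local optimality force that path to be $x^*$. As $x^*$ does not touch the walls of the tube, $x^*=x_{s^*}$.

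*Step 2: a perturbation.* Let $s_\varepsilon$ have Gaussian coordinates $(1-\varepsilon)z^*+\varepsilon\hat z$. Then $s_\varepsilon\in S$ and $s_\varepsilon=s^*+O(\varepsilon)$. Relax the marks by $\eta=\varepsilon^{3/2}$, and let $x_\varepsilon$ be the taut path of $s_\varepsilon$ for the relaxed marks. The symbols $G$, $A$ and $B$ still refer to the unrelaxed marks. Lemma 1 gives $x_\varepsilon\to x^*$ and
$$F(x_\varepsilon)\le A(s_\varepsilon). \tag{9}$$
Mixing $x_\varepsilon$ with a strictly feasible trajectory, with weight $O(\eta)$ on the latter, restores feasibility. It changes speeds, accelerations and hence cost by $O(\eta)$. Local optimality therefore gives
$$C(x_\varepsilon)\ge C(x^*)-O(\eta). \tag{10}$$

The valleys and peaks of $x_\varepsilon$ alternate, and $J(x_\varepsilon)$ is obtained by putting their levels into (6). Assign to each a pair of marks as in Lemma 2. When several parabolas coincide, always use the same mark for them. Pass to a sequence $\varepsilon\to0$ along which the list of pairs is fixed and all endpoints and levels converge. We argue for valleys, since peaks are symmetric.

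*Step 3: the levels.* Take a valley with pair $(k,j)$, level $\theta_\varepsilon\to\theta^*$ and limit interval $[\alpha,\beta]$. The speed of $x^*$ is $\theta^*$ on this interval, and (5) holds in the limit.

Suppose first that both marks are terminal. Contact sets are intervals, so $\tau_k=0$ and $\tau_j=H$, and both terminal speeds exceed $\theta_\varepsilon$. By (5), $\theta_\varepsilon$ is the level of the slow pair $(k,j)$ and does not depend on $\varepsilon$.

Otherwise $\theta_\varepsilon$ is the larger solution of
$$G_{kj}(\theta;s_\varepsilon)=\eta',\qquad \eta'\in\{\eta,2\eta\}. \tag{11}$$
If $\alpha<\beta$, the limiting root is simple, so $\theta_\varepsilon=\theta^*+O(\varepsilon)$. If $\alpha=\beta$, the quadratic $G_{kj}(\cdot;s_\varepsilon)$ has its vertex within $O(\varepsilon)$ of $\theta^*$, and its minimum is nonpositive by (4). Then $\theta_\varepsilon-\theta^*$ is at least a positive multiple of $\sqrt\eta=\varepsilon^{3/4}$.

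The second case cannot occur. The limit levels are speeds of $x^*$ in time order, so putting them into (6) gives at most $J(x^*)$. A single valley or peak of the second kind would give $J(x_\varepsilon)\le J(x^*)-c_0\varepsilon^{3/4}$ for some $c_0>0$. By (9) and convexity, $F(x_\varepsilon)\le F(x^*)+O(\varepsilon)$. Together these contradict (10).

Thus $\alpha<\beta$. The path $x^*$ touches $L_k$ at both $\tau_k$ and $\alpha$, so it follows $L_k$ between these times. Since it is linear on $[\alpha,\beta]$, we get $\tau_k\le\alpha$. Similarly $\tau_j\ge\beta$. So $(k,j)$ is a slow pair and $s_k^*,s_j^*\ge\theta^*$. Truncating the squares in (11) therefore changes the left side by $O(\varepsilon^2)$, and
$$G^{\rm slow}_{kj}(\theta_\varepsilon;s_\varepsilon)=\eta'-O(\varepsilon^2)>0 .$$
This function is convex in $\theta$, and its slope at $\theta_\varepsilon$ tends to $\beta-\alpha>0$. Hence the level of the pair at $s_\varepsilon$ is at most $\theta_\varepsilon$.

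*Step 4: the pairs form a chain.* Suppose a valley ends on $U_j$ and the next peak begins on $U_{j'}$, with $j'\ne j$. The affine function $U_j-U_{j'}$ is not identically zero. It is nonpositive at the first contact and nonnegative at the second. Its slope $s_j-s_{j'}-a(\tau_j-\tau_{j'})$ is therefore positive, and (3) forces $\tau_j<\tau_{j'}$. The argument for consecutive lower marks is the same.

Steps 3 and 4 give $J(x_\varepsilon)\le B(s_\varepsilon)$. By (9), (10) and Lemmas 3 and 5,
$$C(x^*)-O(\varepsilon^{3/2})\le(A+B)(s_\varepsilon)\le(1-\varepsilon)C(x^*)+\varepsilon(A+B)(\hat s).$$
Subtract $C(x^*)$, divide by $\varepsilon$ and let $\varepsilon\to0$. □

**Theorem 2:** *Suppose $v_{\max}\le9v_{\min}$ and the instance is feasible. Then the optimal cost equals $\min_S(A+B)$, which is a convex program in Gaussian coordinates. If $f$ is strictly convex, the optimal trajectory is unique, and it equals $x_s$ for every minimizer $s$.*

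*Proof.* Relax the marks by $\eta$ and add $\eta v^2$ to $f$. This enlarges $S$ and raises $A+B$ by at most $O(\eta)$. By Theorem 1, the new optimal cost is at most $\inf_S(A+B)+O(\eta)$. Letting $\eta\to0$, compactness and lower semicontinuity bound the original optimal cost by $\inf_S(A+B)$. Lemma 3 gives the reverse inequality and shows that the infimum is attained.

Now let $f$ be strictly convex. By Lemmas 1(b) and 3, each optimal trajectory is $x_s$ for some minimizer $s$. It remains to show that two minimizers $s,s'$ give the same path. Let $\tilde s$ be their Gaussian midpoint. Both $A$ and $B$ are convex, so $A$ is affine on the segment from $s$ to $s'$.

Suppose $x_{\tilde s}$ follows the parabola of mark $i$ for a positive time, and $s_i\ne s_i'$. For every $\theta$ strictly inside the speed range of this arc, we can use mark $i$ in (8). The minorant is then strictly convex on the segment, so $E_\theta$ is not affine there. These $\theta$ have positive $\nu$-measure, which contradicts (1). Hence $s_i=s_i'$ for all such marks.

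These marks and the terminal marks define a corridor that contains $x_s$ and $x_{s'}$, and $x_{\tilde s}$ is taut in it. Since $A(\tilde s)$ is the average of $A(s)$ and $A(s')$, Lemma 1(b) gives $x_s=x_{\tilde s}=x_{s'}$. □

For the algorithm we use a result from Grötschel et al. (1988, Section 4.3). A linear function can be approximately minimized over a convex body in time polynomial in the encoding length and the number of digits required, given a weak membership oracle, a ball inside the body and a ball containing it.

**Theorem 3:** *Suppose $v_{\max}\le9v_{\min}$, the data are rational, $f$ is a polynomial given by its list of coefficients, and the instance is feasible. In time polynomial in the input size and $\log(1/\varepsilon)$, one can compute a piecewise quadratic trajectory that misses each mark by at most $\varepsilon$ and costs at most $\varepsilon$ more than the optimum.*

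*Proof.* If $v_H-v_0$ equals $aH$ or $-bH$, there is only one trajectory. Assume otherwise.

*Evaluation.* For rational $s$, list the common tangent segments of all pairs of distinct parabolas. Also list the arcs between consecutive tangency or terminal points on each parabola. Keep the pieces that lie in the corridor. Their endpoints are algebraic numbers of bounded degree, so these tests are exact. The taut path is a smooth concatenation of such pieces, and every such concatenation from time $0$ to time $H$ is taut. A graph search therefore finds $x_s$, and hence $A(s)$. The value $B(s)$ is a longest path length in the acyclic graph of pairs. Both can be evaluated to any required number of digits in polynomial time.

*Estimating the optimal cost.* Consider any set of inner marks and any $\eta>0$. Use one variable for each distinct mark time in $(0,H)$. The conditions $s_i\in I$ and (3) define a rational polytope $\Pi$ with nonempty interior. The pairs of terminal marks satisfy (4), because the original instance is feasible. The largest left side of (4) over the other pairs is convex and Lipschitz in $s$. Minimize it over $\Pi$ to within $\eta/2$.

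If the value found exceeds $\eta/2$, the marks are infeasible and we return $+\infty$. Otherwise relax them by $\eta$. Moving the point found slightly towards an interior point of $\Pi$ gives a ball of polynomial encoding length inside the relaxed set $S$. Since $e^{-2}\le\varphi'\le1$ on $I$, we also obtain a ball in Gaussian coordinates. The evaluation procedure gives a weak membership oracle for the truncated epigraph of $A+B$ in these coordinates. By Theorem 2 and the quoted result, we obtain the relaxed optimal cost to within $\eta$.

*Recovering a trajectory.* Choose a small $h>0$. For each original mark with $0<\tau_i<H$, we locate $x(\tau_i)$ and $x(\tau_i+h)$ to within $h^2$ by bisection. At each step, try adding an upper mark and a lower mark at the midpoint of the current range. One of the two choices preserves the optimal cost. Keep the choice with the smaller estimate and relax it by $\eta$. The optimal cost rises by at most $2\eta$.

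The number $N$ of steps is polynomial, and we take $\eta=h^2/N$. An optimum $y$ of the final instance misses the original marks by at most $h^2$ and costs at most $2h^2$ more than the original optimum. Difference quotients of the located positions give a rational vector $s$ within $O((1+a+b)h)$ of its passing speeds.

For a sufficiently small $h$ of polynomial encoding length, $2h^2\le\varepsilon$ and $y$ lies between the parabolas of $s$ for the original marks relaxed by $\varepsilon$. Output the taut path of this corridor. By Lemma 1(b), it is a trajectory and costs at most $C(y)$. □

The constant nine in Theorem 1 cannot be increased. Nor can it be increased in Theorem 3, unless P = NP.

**Theorem 4:** *Fix a rational $V>9$, and let $v_{\min}=1$, $v_{\max}=V$ and $\gamma=1$. Suppose either that $f=0$ and $a=b=1$, or that $f$ is a fixed polynomial convex on $I$, such as $v^3$, and $a=b$ is part of the input. Then the task in Theorem 3 is NP-hard for binary-encoded data, even on instances with a strictly feasible trajectory. For arbitrarily large $n$, some such instances have $2^{\Omega(n)}$ local optima with distinct costs.*

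*Proof.* See the Appendix. □

## Example

Convexity gives a local test of global optimality, in the spirit of the good solution of Zhang et al. (2015). Consider a feasible trajectory in which *cruises* at constant speed alternate with *ramps* at acceleration $a$ or $-b$, all of positive duration.

**Balanced Solution:** Let $f$ be twice continuously differentiable. Such a trajectory is *balanced* if every ramp between two cruises passes through a mark at a speed $s$ satisfying
$$\int_{u_1}^{u_2}(s-\theta)f''(\theta)\,d\theta+\sum\frac{\gamma u\,(s-u)}{d}=0. \tag{12}$$
The mark must be upper for an accelerating ramp and lower for a braking ramp. Here $[u_1,u_2]$ is the speed range of the ramp. The sum runs over the adjacent cruises that are valleys or peaks, with speed $u$ and duration $d$.

When the sum is empty, (12) is the passing speed formula known in train control (Howlett et al. 2021, equation (12)).

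**Corollary 1:** *If $v_{\max}\le9v_{\min}$, every balanced solution is globally optimal.*

*Proof.* Keep only the terminal marks and one mark satisfying (12) on each ramp between cruises. The solution is taut for its passing speeds $s^*$. The marks on the ramps next to its valleys and peaks form a chain whose value at $s^*$ is $J$.

Consider an inner upper mark $j$. For almost every $\theta$ in the range of its ramp, the minorant (8) has derivative $(s_j-\theta)/a$ with respect to $s_j$. For $\theta$ outside that range, the minorant does not involve $s_j$. By implicit differentiation of (5), each adjacent valley or peak contributes $\gamma u(s_j-u)/(ad)$ to the derivative of the chain value. After integration over $\theta$, the total vanishes by (12). Lower marks are treated in the same way with $b$.

By Lemma 5, these tangent bounds hold throughout $S$ in Gaussian coordinates. So $s^*$ minimizes $A$ plus the chain value, and Lemma 3 completes the proof. □

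As an illustration, measure in metres and seconds and take $a=b=\gamma=1$, $I=[2,18]$ and $f(v)=v^3/3960$. A bus must cover 1164 m in 132 s, starting and ending at 4 m/s. It may not pass 72.5 m before time 15, and it must pass 1091.5 m by time 117.

Let it cruise for 10 s, accelerate to 10 m/s, cruise for 100 s, brake to 4 m/s and cruise for 10 s. It passes through both marks at 9 m/s. On each ramp, the left side of (12) is
$$\frac6{3960}\int_4^{10}\theta(9-\theta)\,d\theta+\frac{10(9-10)}{100}=0.1-0.1=0 .$$
By Corollary 1 and Theorem 2, this is the unique optimal trajectory.

## Conclusion

For a vessel, local optimality settles the speed optimization problem. We have shown that this remains true with inertia when the speed ratio is at most nine, the fuel function is strictly convex and the windows have slack. Up to that ratio the problem is a convex program in Gaussian coordinates. Above it, locally optimal plans can encode Subset Sum.

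The hardness is weak and concerns high accuracy, so it does not rule out good approximations at larger ratios. It would be useful to find the corresponding thresholds for coasting, gradients and speed-dependent traction limits. Our proofs do not cover these cases.

## Appendix

We prove Theorem 4, first for $f=0$ and $a=b=1$. We encode Subset Sum in a quadratic program, and then realize that program as the second-order cost of a sequence of slowdowns. Implied constants depend only on $V$.

*Step 1: a quadratic program.* With $u_0$ and $u_K$ prescribed, consider minimizing
$$Q(u)=\ell_0+\sum_{i=1}^K\Big[\frac\omega2(u_{i-1}^2+u_i^2)+2u_{i-1}u_i+\ell_ie_i\Big]\quad\text{subject to}\quad e_i:=u_i-u_{i-1}\ge-c_i. \tag{13}$$
The coefficients $\ell_i$ can represent any affine function of the free variables.

For $\omega\in[1.8,2]$, define $\rho>4$ by $\rho-2-1/\rho=\omega$. Put $g_0=\rho$ and $g_{i+1}=\omega-1/g_i$. At $\omega=2$ all $g_i$ exceed $1$. For $\omega<2$, the sequence falls by at least $2-\omega$ per step while it is positive, so there is a first index $p\ge2$ with $g_p\le1$. The numbers $g_0,\dots,g_p$ increase continuously with $\omega$. Hence there are algebraic $\omega<2$, arbitrarily close to $2$, for which $g_1,\dots,g_{p-1}>1=g_p$. For such $\omega$, the recursion gives $g_{2p-i}=1/g_i$ for $0\le i\le p$.

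We build $Q$ from two kinds of terms. A *switch* on three consecutive variables $u,u',u''$ is
$$\frac1\rho\Big[\big(u+(\rho-1)u'+u''\big)^2+2(u'-u)(u''-u')\Big]=\frac{u^2+u''^2}\rho+\omega u'^2+2u'(u+u''),$$
with $c_i=0$ for both differences. It is nonnegative on feasible points. It vanishes exactly when the square and one of the two differences vanish. Its zeros thus map an input $-u\ge0$ to one of the outputs $u''=\rho^{\pm1}(-u)$.

A *wire* with offset $d$ on consecutive variables $w_0,\dots,w_{2p-1}$ is
$$\sum_{i=1}^{2p-1}\frac{(g_iw_{i-1}+w_i+d_i)^2}{g_i},\qquad d_{2p-1}=d,\quad d_i=0\text{ otherwise}.$$
Since $g_1\cdots g_{2p-1}=1$, its zeros satisfy $-w_{2p-1}=w_0+d$. At a zero, its first two differences are $-(1+g_1)w_0$ and $g_1(1+g_2)w_0$. Their bounds $c_i$ can therefore confine $w_0$ to any chosen interval.

Place switches and wires alternately, sharing their end variables. We have $1/g_i+g_{i+1}=\omega$, $g_0=\rho$ and $g_{2p}=1/\rho$. So every free variable has square coefficient $\omega$, and the sum has the form (13).

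Take a Subset Sum instance with $N$ positive integer weights of total $Z$, and a target $Z'\le Z$. For an item of weight $w$, put $d=w/(\rho-1/\rho)$. Use a switch, a wire with offset $d$, a second switch, and a wire with offset $-d/\rho$ whose input is confined to $[Z/2,8Z]$.

For an input in $[Z,2Z]$, this confinement excludes the gains $\rho^2$ and $\rho^{-2}$, with a margin of at least $Z/4$. The other two choices add $0$ or $w$ to the input. Set $u_0=-Z$ and $u_K=-Z-Z'$. Let all remaining $c_i$ be a large constant times $Z$, so that they exclude none of these choices and (13) is feasible. Then $Q\ge0$ on the feasible set, and its zeros there correspond one-to-one to the subsets of weight $Z'$.

Let $R$ be a large integer constant times $KZ$, so that $|c_i|,|\ell_i|\le R$ for $i\ge1$. Suppose $u$ satisfies the constraints up to $O(R^{-10})$ and $Q(u)\le R^{-4}$. The constraints and the fixed ends give $u_i=O(R)$. Each product in a switch is then at least $-O(R^{-9})$. Hence every square and product is $O(R^{-4})$ in absolute value, and all switch and wire relations hold up to $O(R^{-2})$. Each item has net gain one, so the errors add up to $O(1/R)<1/2$. The weights are integers, so a subset of weight $Z'$ exists.

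*Step 2: one slowdown.* Put
$$r=\tfrac34(V-1),\qquad \sigma(y)=V-\sqrt{2y},\qquad \bar y=r^2/18 .$$
Thus $y$ is the distance lost, relative to speed $V$, on a ramp between the speeds $V$ and $\sigma(y)$. Also $\sigma(\bar y)=1+r$. Let $m(y,y',T,D)$ be the larger root of
$$mT+\tfrac12(\sigma(y)-m)^2+\tfrac12(\sigma(y')-m)^2=D. \tag{14}$$
For $\Lambda>0$, put $\bar T=\Lambda+2r$ and $\bar D=\bar T+r^2$. At $(\bar y,\bar y,\bar T,\bar D)$ we have $m=1$, and the left side of (14) has derivative $\Lambda$ in $m$. So $m$ is analytic nearby.

Keep $T=\bar T$ and $D=\bar D$, and write $y=\bar y+h$, $y'=\bar y+h'$, $e=h+h'$ and $m=1+\mu$. Up to third-order terms, (14) reads
$$\Lambda\mu=3e-\frac{18(h^2+h'^2)}{r^2}-\frac{3\mu e}r-\mu^2 .$$
In particular, $m$ increases with $y$ and $y'$ near this point. To the same order,
$$-\frac{m^2}2=-\frac12-\frac{3e}\Lambda+\frac9{\Lambda r^2}\Big[(h-h')^2-\kappa e^2\Big],\qquad \kappa=\frac{r^2/2-r}\Lambda-\frac{r^2}{\Lambda^2}-1. \tag{15}$$
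At $\Lambda=r$ we get $\kappa=r/2-3$, which is positive exactly when $V>9$. As $\Lambda\to\infty$, $\kappa\to-1$. We can therefore fix $\omega$ as in Step 1 and an algebraic $\Lambda$ with $\omega=2(1-\kappa)/(1+\kappa)$.

Put $\Gamma=9(1+\kappa)/(\Lambda r^2)$. For $h=-\delta u_{i-1}$ and $h'=\delta u_i$, the quadratic part of (15) is $\Gamma\delta^2$ times the quadratic part of the $i$th term in (13).

*Step 3: the instance.* Take a rational $\delta$ with $0<\delta\le R^{-20}$, and set
$$T_i=\bar T+\delta\vartheta_i,\qquad D_i=T_i+r^2+3\delta(c_i+\sqrt\delta),\qquad m_i(u)=m(\bar y-\delta u_{i-1},\ \bar y+\delta u_i,\ T_i,\ D_i).$$
At order $\delta^2$, these changes in $T$ and $D$ add three things to (15): terms independent of $u$, a fixed multiple of $(c_i+\sqrt\delta)e_i$, and $3\vartheta_ie_i/\Lambda^2$. Choose $\vartheta_i=O(R)$ so that the total coefficient of $e_i$ at this order is $\Gamma\ell_i$.

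The first-order terms in $u$ telescope. For $u=O(R)$, Taylor's theorem therefore gives a computable constant $C_0$ such that
$$\sum_i\frac{V^2-m_i(u)^2}2=C_0+\Gamma\delta^2\big(Q(u)+O(R^4\sqrt\delta)\big). \tag{16}$$
It also gives
$$m_i(u)=1+\frac{3\delta}\Lambda(e_i+c_i+\sqrt\delta)+O(\delta^2R^2). \tag{17}$$
Round $T_i$ and $D_i$ to rationals within $\delta^3$. Both estimates remain valid.

Let $v_0=v_H=V$. The trip consists of $K$ slowdowns that alternate with $K+1$ gaps, beginning and ending with a gap. Slowdown $i$ runs from a lower mark to an upper mark that lies time $T_i$ and distance $D_i$ further on. Gap $i$ spans time $\delta^{-3}$ and distance $V\delta^{-3}-Y_i$, where
$$Y_0=\bar y-\delta u_0,\qquad Y_K=\bar y+\delta u_K,\qquad Y_i=2\bar y\quad(0<i<K).$$
Finally, relax the marks by $\delta^3$. Each mark is a window whose other bound is $0$ or $H$.

*Step 4: from points to trajectories.* Let $u$ be feasible for (13). For each $i$, brake from $V$ through the unrelaxed lower mark at speed $\sigma(\bar y-\delta u_{i-1})$, and cruise at $m_i(u)$. Then accelerate back to $V$ through the unrelaxed upper mark at speed $\sigma(\bar y+\delta u_i)$. The distances match by (14) and the choice of the $Y_i$, and $m_i(u)\ge1$ by (17). This trajectory is strictly feasible, and its cost is (16).

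*Step 5: from trajectories to points.* Take any trajectory that misses the marks by at most $\delta^3$. Write its speeds at the two ends of slowdown $i$ as $\sigma(y_i)$ and $\sigma(y_i')$. Define $u_i=(y_i'-\bar y)/\delta$ for $0<i<K$. In each gap, it loses at least the ramp distances at the two ends. Up to $O(\delta^3)$, this gives
$$y_i\le\bar y-\delta u_{i-1},\qquad y_i'\le\bar y+\delta u_i. \tag{18}$$

Within a slowdown, the graph of $v-1$ lies above two triangles of heights $\sigma(y_i)-1$ and $\sigma(y_i')-1$. They cannot overlap, since they would then cover an area of at least $T_i^2/4$, which exceeds $D_i-T_i$ by a constant. Their areas therefore sum to at most $D_i-T_i+O(\delta^3)$. The function $(\sigma(y)-1)^2/2$ is convex, with value $r^2/2$ and slope $-3$ at $\bar y$. Hence
$$y_i+y_i'\ge2\bar y-\delta\big(c_i+O(\sqrt\delta)\big).$$
With (18), this gives $e_i\ge-c_i-O(\sqrt\delta)$. It follows that $u=O(R)$ and that all $y_i,y_i'$ are within $O(\delta R)$ of $\bar y$.

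By the inequality in the proof of Lemma 3, by (18) and by the monotonicity of $m$, the least speed in slowdown $i$ is at most $m_i(u)+O(\delta^3)$. The average speed in the next gap is at least $V-O(\delta^3)$. The cost of the trajectory is therefore at least
$$C_0+\Gamma\delta^2\big(Q(u)-O(R^4\sqrt\delta)\big).$$

*Step 6: conclusion.* Take $\delta=R^{-20}$ and $\varepsilon=\delta^3$. The instance has polynomial encoding length. If the required subset exists, an output as in Theorem 3 has $(C-C_0)/(\Gamma\delta^2)\le O(R^{-6})$. If it does not, Steps 1 and 5 give $(C-C_0)/(\Gamma\delta^2)\ge R^{-4}-O(R^{-6})$. The output's cost therefore decides Subset Sum.

For the local optima, take an even number $N$ of unit weights and the target $N/2$. Then $Q$ has $\binom N{N/2}$ isolated feasible zeros. Surround them by disjoint closed boxes, and add to $Q$ a small multiple of a linear function that takes distinct values at the zeros. The minima of (13) over the boxes are then distinct, and none is attained on a box boundary.

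For each box, minimize $C$ over the compact set of feasible trajectories whose point $u$ lies in that box. By Steps 4 and 5, for sufficiently small $\delta$ these minimizers have distinct costs and avoid the box boundaries. Since $u$ depends continuously on the trajectory, they are local optima. The number of timing points is $O(N)$.

Finally, let $f$ be any fixed polynomial convex on $I$. Divide all times, distances and $\varepsilon$ by a number $M\ge1$, and put $a=b=M$. Speeds and $J$ are unchanged, while $F$ is divided by $M$. An $M$ of polynomial encoding length makes $|F|\le\delta^3$, and all the estimates above remain valid. □
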